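# A Non-Stochastic Analysis for the Cooperative Multi-Player Multi-Armed Bandit: Unknown Collision Rewards and $\log\log T$ Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ players who share $K$ arms whose mean rewards are set by an oblivious adversary. Collisions are not announced, and they pay an unknown reward that also changes over time. We give a strategy with regret $\mathbf{poly}(K)\sqrt T\log T$ that needs no shared randomness. Earlier square-root guarantees against an adversary require collisions to be announced or to pay zero, and they exchange on the order of $\sqrt T$ messages. Our strategy sends $O(K\log\log T)$. When collisions are announced, it makes only $O(MK\log\log T)$ of them, and we prove that $\Omega(\log\log T)$ are necessary.

## 1. Introduction

We consider a game with $M\ge2$ players, $K>M$ arms and $T$ rounds. Before play, an adversary fixes mean rewards $\mu_t\in[0,1]^K$ and a mean collision reward $c_t\in[0,1]$ for each round. In round $t$, player $p$ pulls an arm and observes only her own reward $Y_t^p\in[0,1]$. Its mean is $\mu_t(i)$ if she is alone on arm $i$, and $c_t$ otherwise. Given the past and the pulls, the rewards are independent. The regret is
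$$\mathcal R_T=\max_{|S|=M}\sum_{t=1}^T\sum_{i\in S}\mu_t(i)-\mathbb E\sum_{t=1}^T\sum_{p=1}^M Y_t^p .$$

**Assumption 1.** For every $t$, $c_t\le\min_i\mu_t(i)$.

Constant means give the model of Pacchiano, Bartlett and Jordan (2023). Deterministic rewards with $c_t=0$ give the model of Bubeck, Li, Peres and Sellke (2020). Our main result covers their common generalization.

**Theorem 2.** There is a strategy, using neither collision information nor shared randomness, such that on every instance
$$\mathcal R_T\le \mathbf{poly}(K)\sqrt T\log T .$$

The rate $\sqrt T$ is unavoidable even for a central controller. We also determine how much the players must interact to reach it. By the *number of collisions* we mean the number of rounds in which some arm is shared.

**Theorem 3.** Suppose collisions are announced to the players involved. For every $\rho\in[2,T]$ there is a strategy without shared randomness that has $\mathcal R_T=O(K^{17}\rho^2\sqrt{T\log T})$ and, with probability at least $1-1/T$, makes $O\big(MK\log\frac{2\log T}{\log\rho}\big)$ collisions.

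**Theorem 4.** Fix $2\le M<K$, let $T$ be large, and let $0\le b\le\frac14\log\log T$ be an integer. Allow announced collisions and shared randomness. If a strategy makes at most $b$ collisions with probability at least $1-1/T$ on every instance, then its worst-case regret is at least
$$T^{\frac12+28^{-(b+1)}}\ \ge\ \sqrt T\exp\big((\log T)^{1/6}/28\big).$$

Thus, for fixed $K$ and announced collisions, $\Theta(\log\log T)$ collisions are necessary and sufficient for regret $\sqrt T\,\mathrm{polylog}(T)$. Likewise $\Theta(\log(1/\varepsilon))$ collisions are necessary and sufficient for regret $O(T^{1/2+\varepsilon})$, as $\varepsilon\to0$.

## 2. Previous Work

With stochastic rewards, Boursier and Perchet (2019) used deliberate collisions to send bits. Huang, Combes and Trinh (2022) obtained logarithmic regret when collisions are unannounced and pay zero. Pacchiano, Bartlett and Jordan (2023) allowed an unknown collision reward. In their algorithm player 1 repeatedly announces a partition of the arms, a structure that we keep. Their listeners compare current rewards with earlier averages, which requires stationarity. Under stationarity, $\widetilde O(\sqrt T)$ regret is even possible with shared randomness and no collisions (Bubeck and Budzinski, 2020; Bubeck, Budzinski and Sellke, 2021). Theorem 4 shows that this fails against an adversary.

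With adversarial rewards and announced collisions, Alatur, Levy and Krause (2020) obtained regret $\widetilde O(T^{2/3})$. Bubeck, Li, Peres and Sellke (2020) obtained $\widetilde O(\sqrt T)$ for two players, communicating on the order of $\sqrt T$ times. For unannounced collisions that pay zero, they obtained $\widetilde O(T^{1-1/(2M)})$.

The closest result is due to Gan (2026), who improved the last bound to $O(M^{3/2}\sqrt{KT}\log^2(KMT))$ without shared randomness. That protocol uses $O(\sqrt{MT/K})$ exchanges. Its decoder relies on a positive reward proving that no collision occurred, and no such certificate exists in our model. Gan's dependence on $K$ and $M$ is much better than ours.

We borrow several ideas. Charging the delay of a message to the available reward, and agreeing on a random index through a short list of candidate identifiers, both come from Gan (2026). Removing shared randomness through such an index goes back to Newman (1991). We use systematic sampling (Madow, 1949), fixed share (Herbster and Warmuth, 1998) and implicit exploration (Neu, 2015). Negative regret is used to pay for other errors by Auer and Chiang (2016) and Agarwal et al. (2017). Our lower bound builds on the topological obstruction of Bubeck and Budzinski (2020) and Liu and Sellke (2022). It also uses multi-scale noise in the spirit of Dekel et al. (2014), and doubly exponential scales as in batched bandits (Perchet et al., 2016).

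## 3. Assumptions and Notation

**Assumption 5 (Shared knowledge).** Players and arms carry known labels, and $M,K,T$ are known.

We may assume that $T$ exceeds any fixed polynomial in $K$, since otherwise player $p$ can stay on arm $p$. We may also assume that rewards are Bernoulli, since each player can privately round what she observes.

Let $\mathcal S$ be the family of $M$-subsets of $[K]$, and write $x(S)=\sum_{i\in S}x_i$. The convex hull of the indicators $\mathbf 1_S$ is $H=\{z\in[0,1]^K:\sum_i z_i=M\}$.

We write $\mathbb E_t$ for expectation given everything before round $t$. For a given player, $\bar\mu_t(i)\in[c_t,\mu_t(i)]$ is her mean reward given this past and given that she pulls $i$. We omit player and time indices when they are clear.

**The Stake.** Put $d_t(i)=\mu_t(i)-c_t$ and $D_t=\sum_i d_t(i)\le K$. The *stake* of an interval $I$ is $D(I)=\sum_{t\in I}D_t$. Every pull has mean at least $c_t$, so any behavior during $I$ has regret at most $D(I)$.

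**The Good Event $\mathcal E$.** Let $\nu=10\sqrt{T\log T}$. For an adapted sequence with $|\xi_t|\le1$, Azuma's inequality gives, with probability at least $1-2T^{-48}$,
$$\Big|\sum_{t\in I}(\xi_t-\mathbb E_t\xi_t)\Big|\le\nu\quad\text{for all intervals }I.\tag{1}$$
The event $\mathcal E$, specified in Section 4.3, collects $O(K^2)$ bounds of this kind.

Section 4 assumes shared randomness. Appendix C removes it.

## 4. Algorithm Overview and Analysis

Time is divided into *epochs*, each made of at most $K$ *phases*. Within a phase, each player learns from her own rewards only. Player 1 ends a phase by accepting an arm, rejecting an arm, or starting a new epoch. There are three difficulties.

1. The players have different estimates but must not collide. We show that their sampling distributions stay close, and that close distributions can be sampled without collisions.
2. The adversary can make an earlier decision wrong. Each player therefore runs a second learner, which earns a profit when this happens. Player 1 starts a new epoch only after measuring a large profit, and that profit pays for the whole next epoch. The budgets grow doubly exponentially, so there are $O(\log\log T)$ epochs.
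3. A message may take arbitrarily long to arrive. We show that it arrives before the stake exceeds $W=20K^7\nu$.

Fix $\rho\in[2,T]$. Epoch $e\ge1$ uses the parameters
$$\rho_e=\rho^{(3/2)^{e-1}},\quad \gamma=\frac1{160K^5\rho_e},\quad \sigma=\frac{16K^5\nu}{\gamma^2},\quad \Lambda=\frac\sigma\gamma,\quad \Gamma=\frac{\Lambda}{8K},\quad \epsilon=\frac{\gamma}{4K^2}.$$

### 4.1 Playing a Phase Without Communication

A phase has a family $\mathcal F\subseteq\mathcal S$, consisting of the sets that contain all *accepted* arms and no *rejected* arm. An arm is *open* if it lies in some but not all members of $\mathcal F$. Any other arm counts as accepted or rejected, as appropriate. Every epoch starts with $\mathcal F=\mathcal S$.

Let $Q$ be the convex hull of $\{\mathbf 1_S:S\in\mathcal F\}$, and let $u$ be the average of these indicators. Each member of $\mathcal F$ contains the same number $m$ of open arms, and $u_i\in[1/K,1-1/K]$ for open $i$.

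On entering a phase, a player initializes two learners.

* The *base learner* starts from $x=0$. It proposes $a=(1-\gamma)q+\gamma u$, where $q$ is the Euclidean projection of $x/\sigma$ onto $Q$. Note that $x=0$ gives $a=u$.
* The *scouting learner* starts from the uniform distribution $\omega$ on $\mathcal S$. It proposes $z=\sum_S\omega(S)\mathbf 1_S$.

With $\beta=1/(2M)$, she pulls an arm $A$ with law $P=((1-\beta)a+\beta z)/M$, as described below. This law satisfies
$$\max\{a_i/K,\ z_i/(2K^2)\}\le P_i\le1/M .\tag{2}$$
In particular, $P_i\ge\gamma/K^2$ for open $i$. After observing $Y$, she sets
$$\hat r_i=\frac{Y\mathbf 1\{A=i,\ i\text{ open}\}}{P_i},\qquad \hat\ell_i=\frac{(1-Y)\mathbf 1\{A=i\}}{P_i+\eta},\qquad \eta=\sqrt{\frac{\log T}{T}},$$
and updates
$$x\leftarrow x+\hat r,\qquad \omega(S)\leftarrow\Big(1-\frac1T\Big)\frac{\omega(S)e^{-\eta\hat\ell(S)}}{\sum_{S'}\omega(S')e^{-\eta\hat\ell(S')}}+\frac1{T|\mathcal S|}.$$

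**Sampling.** For each phase number and each round, the shared randomness supplies a uniform $U\in[0,1)$, a uniform permutation $\pi$ of $[M]$, and a uniform player called the *scout*. All of these are independent.

Player $p$ divides $[0,M)$ into consecutive half-open cells of lengths $a_i$. She places the accepted arms first and otherwise follows label order. Her *base arm* is the arm whose cell contains $U+\pi(p)-1$. The points $U,U+1,\dots,U+M-1$ select a set $S_U\in\mathcal S$ with $\mathbb E\mathbf 1_{S_U}=a$.

Call $U$ *clear for $a$* if, modulo one, it is farther than $\epsilon$ from every cell boundary. Put
$$\theta=\Pr(U\text{ not clear}),\qquad v=\mathbb E\big[\mathbf 1_{S_U}\mathbf 1\{U\text{ not clear}\}\big],\qquad z'=\frac{(a+z)/2-v}{1-\theta}.$$
The player pulls her base arm unless she is the scout and $U$ is clear. In that case she privately draws $S'\in\mathcal S$ with $\mathbb E\mathbf 1_{S'}=z'$. She fixes a bijection $S_U\to S'$ that depends only on these two sets and is the identity on their intersection. She then pulls the image of her base arm.

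**Lemma 6 (Collision-Free Sampling).** We have $z'\in H$, and the pulled arm has law $P$. If the vectors $a$ of the players in a phase are pairwise within $\epsilon$ in $\ell_1$, then these players cannot collide with each other. Moreover, if $U$ is clear for some $a'\in Q$ within $\epsilon$ of all their vectors, then their base arms are the ones computed from $a'$.

The proof is in Appendix B.1.

### 4.2 Player 1 Communication Protocol

The rounds that player 1 spends in a phase form its *core*. During the core she sums the quantities $\hat g=Y(z_A-a_A)/P_A$ into a total $\widehat G$. This estimates the advantage of her scouting learner over her base learner.

After each round she sorts her open coordinates as $x_{(1)}\ge x_{(2)}\ge\cdots$ and sends the first applicable message, if any:

* RESET, if $\widehat G\ge\Gamma$. This starts the next epoch.
* ACCEPT $i$, if $i$ is open and $x_i\ge x_{(m+1)}+\Lambda$.
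* REJECT $i$, if $i$ is open and $x_i\le x_{(m)}-\Lambda$.

For each phase number $n$, each of the $2K+1$ messages $s$, and each round $t$, the shared randomness supplies an independent uniform arm $w_t^{n,s}$. To send $s$ at the end of phase $n$, player 1 leaves that phase and pulls $w_t^{n,s}$ in every round. These rounds form a *transition*.

She decides when to stop as follows, using the sampling variables and the center $u$ of phase $n+1$. Let $E_t$ be the event that she is the scout and $U$ is clear for $u$. Let $o_t$ be the base arm of player 2 computed from $u$. During the transition she accumulates
$$Z_0=\sum_t\mathbf 1_{E_t}\,Y_t\big(1/K-\mathbf 1\{w_t^{n,s}=o_t\}\big).$$
She enters phase $n+1$ once $Z_0>7K^2\nu$.

### 4.3 The Listening Players

A player $p\ne1$ listens without changing her pulls. Over her rounds in phase $n$, she accumulates for every message $s$
$$Z_s=\sum_tY_t\big(1/K-\mathbf 1\{A_t=w_t^{n,s}\}\big).$$
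When some $Z_s$ exceeds $\nu$, she applies message $s$ and enters phase $n+1$.

The event $\mathcal E$ requires (1), for every player, for the summands of $Z_0$ and each $Z_s$ and for the sequences
$$\frac{\gamma\hat r_t(i)}{K^2},\qquad \frac{\gamma\langle q_t,\hat r_t\rangle}{K^2},\qquad \frac{\langle z_t,\hat\ell_t\rangle}{2K^2},\qquad \frac{\hat g_t}{2K^2}.$$
These are bounded by one in absolute value, by (2). It also requires
$$\sum_{t\in I}\big(\hat\ell_t(i)-1+\bar\mu_t(i)\big)\le\nu\quad\text{for all players, arms and intervals.}\tag{3}$$
A summand is zero in rounds where it is undefined. Appendix B.2 shows that $\Pr(\mathcal E)\ge1-T^{-7}$ and proves the following lemma, which holds whether or not there are collisions.

**Lemma 7 (Scouting).** On $\mathcal E$, for every player, every interval $I$ that she spends in one phase, and every $S\in\mathcal S$,
$$\sum_{t\in I}\langle\mathbf 1_S-z_t,\bar\mu_t\rangle\le2K^3\nu .$$

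This lemma also keeps the channel open. It forces each listener to visit the arms on which a collision makes a difference, even if those arms have been rejected.

### 4.4 Communication Analysis

**Lemma 8 (Message Recovery).** On $\mathcal E$ the following hold.

1. Listeners apply only messages that are being sent, and all of them do so before the transition ends.
2. Every transition has stake at most $W$.
3. The vectors $a$ of players in the same phase are within $\epsilon$ in $\ell_1$. In particular, cores contain no collisions, and $\bar\mu_t=\mu_t$ there.

*Proof.* We use induction on the round.

*Closeness.* A player's earlier rounds in her phase consist of the elapsed core $C$ and parts of at most two transitions. In $C$ we have $\bar\mu_t=\mu_t$. In the transitions, $0\le\bar\mu_t(i)-c_t\le D_t$. So, up to a constant common to all open arms, each open coordinate of her $x$ is within
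$$2W+K^2\nu/\gamma\le2K^2\nu/\gamma$$
of the corresponding coordinate of $\sum_{t\in C}\mu_t$. Projection onto $Q$ ignores such a constant and is $1$-Lipschitz in $\ell_2$. Two players' vectors $a$ therefore differ by at most $4K^3\nu/(\gamma\sigma)=\epsilon$ in $\ell_1$. While $C$ is empty, the same comparison applies to $x=0$, that is, to $u$.

*No false messages.* If $s$ is not being sent, then $w_t^{n,s}$ is independent of the listener's pull and reward. The summand of $Z_s$ then has conditional mean zero, so $Z_s\le\nu$ until $s$ is sent.

*Delivery.* Suppose $s$ is being sent, and consider a listener still in phase $n$. She collides whenever $A_t=w_t^{n,s}$, which has probability $1/K$. Her summand therefore has conditional mean
$$\frac{\mathbb E_tY_t-c_t}{K}\ge\frac{\langle z_t,\bar\mu_t-c_t\mathbf 1\rangle}{2K^3}.\tag{4}$$

Players in her phase avoid her. Every other player is conditionally independent of her and pulls any given arm with probability at most $1/M$. A union bound gives $\bar\mu_t(i)-c_t\ge d_t(i)/M$.

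Let $I$ be the elapsed part of the transition. Averaging Lemma 7 over $S$ gives
$$\sum_{t\in I}\langle z_t,\bar\mu_t-c_t\mathbf 1\rangle\ge D(I)/K-2K^3\nu .$$
By (1) and (4), every listener has applied $s$ once $D(I)>6K^4\nu$.

*Stopping.* Condition on the listeners' pulls and on the sampling variables. Let $y(i)\in[c_t,\mu_t(i)]$ be the mean that player 1 would get on arm $i$. The summand of $Z_0$ then has mean
$$\frac{\mathbf 1_{E_t}}K\Big(\frac1K\sum_iy(i)-y(o_t)\Big)\in\Big[-\frac{D_t}K,\frac{D_t}{K^2}\Big].$$
Hence $Z_0>7K^2\nu$ implies $D(I)>6K^4\nu$, and player 1 does not stop early.

Now suppose all listeners are in phase $n+1$. On $E_t$ they pull the base arms computed from $u$, by Lemma 6, so $y(o_t)=c_t$. The event $E_t$ has probability at least $1/(2M)$ and is independent of $\pi$. Given $E_t$, each arm is therefore free of listeners with probability at least $1/M$. So the summand has conditional mean at least $D_t/(2K^4)$.

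At most $7K^4\nu$ of stake precedes this regime. Whenever $D(I)\ge7K^4\nu$, we obtain
$$Z_0\ge\frac{D(I)-7K^4\nu}{2K^4}-7K^3\nu-\nu .$$
Since $K\ge3$, the inequality $Z_0\le7K^2\nu$ forces $D(I)\le19K^7\nu$. The last round adds at most $K$. ∎

### 4.5 Bounding the Regret

Consider a phase with core $C$, possibly cut short by the horizon. Put $X=\sum_{t\in C}\mu_t$ and $V=\max_{S\in\mathcal F}X(S)$. Appendix B.3 proves that the base learner tracks $V$ from both sides.

**Lemma 9.** On $\mathcal E$, every player satisfies $\big|\sum_{t\in C}\langle q_t,\mu_t\rangle-V\big|\le K\sigma$.

**Lemma 10 (One Phase).** On $\mathcal E$ the following hold, even if player 1 runs her tests only once every $\lceil\sqrt T\rceil$ rounds.

1. $\sum_{t\in C}\sum_p\mathbb E_tY_t^p\ge V-4K\sigma+\frac{\Gamma}{4K^2}\mathbf 1\{\text{the phase ends with RESET}\}$.
2. Every $S\in\mathcal S$ has $X(S)\le V+\Lambda/(2K)$.
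3. If the closing message removes $S$ from $\mathcal F$, then $X(S)\le V-\Lambda/2$.

*Proof.* Player 1's open coordinates estimate the cumulative means within $K^2\nu/\gamma$. Her total $\widehat G$ estimates $G=\sum_{t\in C}\langle z_t^1-a_t^1,\mu_t\rangle$ within $2K^2\nu$. Both statements also hold on every prefix of $C$.

When no message applies, $\widehat G<\Gamma$ and her open coordinates have range below $2\Lambda$. This was the case at most $\lceil\sqrt T\rceil$ rounds before the end of $C$. Hence $G\le2\Gamma$, and $X$ has range at most $3\Lambda$ on the open arms. If the phase ends with RESET, then $G\ge\Gamma/2$.

The range bound gives $0\le\gamma(V-\langle u,X\rangle)\le3K\sigma$. By Lemmas 7 and 9, every player therefore satisfies
$$\Big|\sum_{t\in C}\langle a_t,\mu_t\rangle-V\Big|\le4K\sigma,\qquad \sum_{t\in C}\langle z_t,\mu_t\rangle\ge\max_{S\in\mathcal S}X(S)-4K\sigma .\tag{5}$$

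Each player's conditional means thus sum to at least $(V-4K\sigma)/M$. Those of player 1 also sum to at least $(V-4K\sigma+\beta G)/M$. This proves the first claim.

Applying (5) to player 1 gives $X(S)\le V+8K\sigma+G\le V+4\Gamma$, which is the second claim.

Suppose the message is ACCEPT $i$ and $S\in\mathcal F$ omits $i$. Then $S$ contains an open arm $j$ with $x_j\le x_{(m+1)}$. Exchanging $j$ for $i$ stays within $\mathcal F$ and raises $X(S)$ by at least $\Lambda-2K^2\nu/\gamma\ge\Lambda/2$. The case of REJECT is symmetric. ∎

**Proposition 11.** With shared randomness, $\mathcal R_T=O(K^{17}\rho^2\sqrt{T\log T})$. On $\mathcal E$, the number of messages is $O\big(K\log\frac{2\log T}{\log\rho}\big)$.

*Proof.* Work on $\mathcal E$ and fix $S\in\mathcal S$. An epoch has at most $K$ phases. We claim that the differences $X(S)-V$ over these phases have a nonpositive sum. They are nonpositive while $S\in\mathcal F$. If $S$ is removed, that phase contributes at most $-\Lambda/2$, and each later phase contributes at most $\Lambda/(2K)$.

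Charge each transition to the phase that follows it, at cost at most $W\le K\sigma$. Measured in conditional means, the regret of epoch $e$ against $S$ is then at most
$$5K^2\sigma_e-\frac{\Gamma_e}{4K^2}\mathbf 1\{\text{epoch }e\text{ ends with RESET}\}.$$
The parameters were chosen so that
$$\frac{\Gamma_e}{4K^2}=5K^2\rho_e\sigma_e=5K^2\sigma_{e+1}.$$
The sum over epochs telescopes and is at most $5K^2\sigma_1=O(K^{17}\rho^2\nu)$. The complement of $\mathcal E$ adds at most one to the expected regret.

A RESET requires $\Gamma_e/2\le G\le MT$, which implies $\rho_e\le T$. So there are at most $2+\log_{3/2}(\log T/\log\rho)$ epochs, each with at most $K$ messages. ∎

Theorems 2 and 3 follow from this analysis and Appendix C.

## 5. Conclusion

Square-root regret requires neither stationary rewards nor knowledge of the collision reward. With announced collisions and fixed $K$, the number of collisions it requires is of order exactly $\log\log T$.

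Our results are sharp only in $T$. The polynomials in $K$ have large degree, the public tables of Appendix C are obtained by the probabilistic method, and we make no claim of computational efficiency. It would be interesting to reach the centralized dependence on $K$ and $M$, and to obtain logarithmic regret on stochastic instances with the same strategy.

## Appendix A. Guide to Appendix

Appendix B proves Lemmas 6, 7 and 9. Appendix C removes shared randomness and completes Theorems 2 and 3. Appendix D proves Theorem 4 and can be read independently.

## Appendix B. Missing Proofs

### B.1 Proof of Lemma 6

We have $\theta\le2K\epsilon=\gamma/(2K)$. For open arms, $a_i\in[\gamma/K,1-\gamma/K]$ and $0\le v_i\le\theta$. For accepted arms $v_i=\theta$, and for rejected arms $v_i=0$. In every case,
$$v_i\le a_i/2\qquad\text{and}\qquad\theta-v_i\le(1-a_i)/2 .$$
These inequalities give $z'\in[0,1]^K$. Since $\sum_iv_i=M\theta$, we get $z'\in H$.

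Given $U$, the base arm is uniform on $S_U$, so its image is uniform on $S'$. The pulled arm therefore has law
$$\frac1M\Big[\Big(1-\frac1M\Big)a+\frac1M\big(v+(1-\theta)z'\big)\Big]=P .$$

Two players' cell boundaries differ by at most $\epsilon$, and their sampling points are at least one apart. The cells of an accepted arm are identical for both players. For an open arm $i$, a point of one player's cell and a point of the other's are less than $a_i+\epsilon<1$ apart. So the base arms are distinct.

If $U$ is clear for $a'$, moving the boundaries by at most $\epsilon$ changes no selected cell. This proves the last claim. Applied to the scout's own vector, it shows that the other players occupy arms of her set $S_U$ other than her base arm. She pulls either her base arm or an arm outside $S_U$, so she does not collide. ∎

### B.2 Proof of Lemma 7

Write $\bar\ell=\mathbf 1-\bar\mu$. The inequality $y/(1+y)\le\log(1+y)$ gives
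$$e^{\eta\hat\ell_i}\le1+\eta(1-Y)\mathbf 1\{A=i\}/P_i .$$
Hence $\mathbb E_te^{\eta(\hat\ell_i-\bar\ell_i)}\le1$. Each instance of (3) thus fails with probability at most $e^{-\eta\nu}=T^{-10}$, and a union bound gives $\Pr(\mathcal E)\ge1-T^{-7}$.

The vector $\hat\ell$ has at most one nonzero coordinate, so $\sum_S\omega(S)\hat\ell(S)^2=z_A\hat\ell_A^2\le2K^2\hat\ell_A$. Using $e^{-y}\le1-y+y^2/2$, the update satisfies
$$\log\frac{\omega_{t+1}(S)}{\omega_t(S)}\ge-\frac2T+\eta\langle z_t-\mathbf 1_S,\hat\ell_t\rangle-\eta^2K^2\sum_i\hat\ell_t(i).$$
All weights lie in $[1/(2^KT),1]$, and (3) gives $\sum_{t\in I}\sum_i\hat\ell_t(i)\le2KT$. Summing over $I$,
$$\sum_{t\in I}\langle z_t-\mathbf 1_S,\hat\ell_t\rangle\le\frac{2+\log(2^KT)}\eta+2\eta K^3T\le\frac{(K+K^3)\nu}5 .$$

By (2), $\mathbb E_t\langle z_t,\hat\ell_t\rangle\ge\langle z_t,\bar\ell_t\rangle-2K^3\eta$. With (1) and (3), replacing $\hat\ell$ by $\bar\ell$ costs at most $K^3\nu/5+2K^2\nu+K\nu$. The total is at most $2K^3\nu$. Finally, $\langle z_t-\mathbf 1_S,\bar\ell_t\rangle=\langle\mathbf 1_S-z_t,\bar\mu_t\rangle$. ∎

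### B.3 Proof of Lemma 9

All points of $Q$ agree outside the open arms, so we may set the other reward coordinates to zero. Define
$$\Psi(x)=\max_{q\in Q}\langle q,x\rangle,\qquad \Phi(x)=\max_{q\in Q}\Big(\langle q,x\rangle-\frac\sigma2\|q\|_2^2\Big).$$
The function $\Phi$ is convex, and its gradient is the projection of $x/\sigma$ onto $Q$, which is $1/\sigma$-Lipschitz. Hence
$$0\le\Phi(x_t+\hat r_t)-\Phi(x_t)-\langle q_t,\hat r_t\rangle\le\frac{K^4}{2\gamma^2\sigma}.$$
Also $|\Phi(x)-\Phi(0)-\Psi(x)|\le M\sigma/2$. Sum from the player's entry into the phase to the end of the core:
$$\Big|\Psi\Big(\sum_t\hat r_t\Big)-\sum_t\langle q_t,\hat r_t\rangle\Big|\le M\sigma/2+\nu .$$

By (1), replacing $\hat r_t$ with $\bar\mu_t$ changes the left side by at most $K^3\nu/\gamma$. Subtracting $c_t$ from every open coordinate does not change it. After that subtraction, deleting the rounds before the core changes it by at most $W$. The resulting bound is at most $K\sigma$. ∎

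## Appendix C. Removing Shared Randomness

Let $N=T^{10}$. The strategy contains $N$ public *rows*, each a full realization of the shared randomness. Player 1 privately draws a uniform index $J\in[N]$ and transmits it, after which everyone uses row $J$. The adversary knows the strategy and can imitate a transmission, so the listeners must authenticate what they hear.

### C.1 A Public Code

Set $\alpha=1/(100K^4)$, $\delta=\alpha/(100K^2)$ and $\ell=\lceil6\delta^{-2}\log T\rceil$. A *key* is an element of $[N]$. A *letter* is a set of $2\ell+M$ keys together with an index in $[N]$. Keys and letters are called *words*, and there are $T^{O(\ell)}$ of them.

A code assigns arms $v_1,\dots,v_T$ to each word $v$. Put $\chi_t^v(i)=\mathbf 1\{v_t=i\}-1/K$.

**Lemma 12.** There is a code with the following property. For every instance and every interval $I$, there is a set $\mathcal B_I$ of at most $2\ell$ words such that, for all distinct $v,w\notin\mathcal B_I$ and $f\in\{\chi^v,\chi^v\chi^w\}$,
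$$\Big|\sum_{t\in I}\sum_id_t(i)f_t(i)\Big|\le\delta D(I)+O(K\ell^2).$$

*Proof.* Draw the arms independently and uniformly. A *test* is a function $\pm\chi^v$ or $\pm\chi^v\chi^w$ with $v\ne w$. Its values lie in $[-1,1]$ and have mean zero.

Fix $\ell$ tests on pairwise disjoint words. Call a round *exceptional* if their average exceeds $\delta$ at some arm. By Hoeffding's inequality this has probability at most $Ke^{-\ell\delta^2/2}\le T^{-2}$, independently across rounds. So there are $r$ or more exceptional rounds with probability at most $T^{-r}$.

There are $T^{O(\ell^2)}$ such families of tests. For some $r=O(\ell^2)$, there is therefore a code in which every family has fewer than $r$ exceptional rounds. For any instance and interval, the weighted sums of a family then average at most $\delta D(I)+Kr$.

Consequently, a maximal disjoint family of tests whose sums exceed this value has fewer than $\ell$ members. Let $\mathcal B_I$ consist of its words. ∎

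### C.2 Agreeing on the Row

Each listener privately draws a uniform key, which is her word. Player 1 initially has no word. In every round, each player acts as follows.

* With probability $\alpha$, she pulls the arm that the code assigns to her word, or a uniform arm if she has none.
* Otherwise she pulls a uniform arm $A$ and adds $-KY\chi_t^v(A)/(1-\alpha)$ to her *score* for every word $v$.

Let $\nu'=C(K\sqrt{T\ell\log T}+K\ell^2)$ for a large absolute constant $C$. Then $\nu'\le\mathbf{poly}(K)\sqrt T\log T$. The protocol has three steps.

1. When player 1's largest key score first reaches $\nu'/\delta$, at time $t_1$, she forms the letter containing her $2\ell+M$ highest-scoring keys and $J$. This letter becomes her word.
2. A listener reads $J$ from the first letter that contains her own key and reaches score $10\nu'/\delta$. She keeps pulling as before. She also starts listening as in Section 4.3, using row $J$ and phase number $0$.
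3. When player 1's largest key score first reaches $3\nu'/\delta^2$, she sends RESET as in Section 4.2. This starts epoch 1.

For now, let the rows be drawn independently of the instance. On $\mathcal E$, no listener leaves this procedure before step 3.

Let $\mathcal B=\bigcup_I\mathcal B_I$. This set depends only on the instance, and its words mention at most $T^4$ keys. Except with probability $2T^{-5}$, the listeners' keys are distinct and none of them is mentioned. Assume this holds.

A player's score for $v$ has conditional mean increment $-\sum_i\chi_t^v(i)d_t(i)h_t(i)$, where $h_t(i)$ is the probability that nobody else pulls $i$. With $\kappa=1-1/K$,
$$h_t(i)=\prod_w\big(\kappa-\alpha\chi_t^w(i)\big)=\kappa^{M-1}-\alpha\kappa^{M-2}\sum_w\chi_t^w(i)\pm\delta .$$
Here $w$ ranges over the other players' words, with $\chi^w=0$ for a player who has none. The remainder is at most $\alpha^2K^2=\delta$. A term with $w=v$ contributes at least $\alpha D_t/(3K^2)\ge30\delta D_t$.

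Apply Lemma 12 to the other terms, and Azuma's inequality to all scores. Except with probability $T^{-5}$, the following hold at every time $t$ of the procedure, provided the words in use lie outside $\mathcal B$. Write $D=D([1,t])$.

* (i) Every score is at most $D+\nu'$.
* (ii) A word that another player has used during stake $D'$ has score at least $30\delta D'-3\delta D-\nu'$.
* (iii) Any other word has score at most $3\delta D+\nu'$, unless it lies in $\mathcal B_{[1,t]}$ or, for $t>t_1$, in $\mathcal B_{(t_1,t]}$.

By (i) and (ii), player 1's largest key score lies between $27\delta D-\nu'$ and $D+\nu'$. So the stake at $t_1$ is between $\nu'/(2\delta)$ and $\nu'/\delta^2$. At that time, (ii) and (iii) show that each true key outscores every false key outside $\mathcal B_{[1,t_1]}$. The letter therefore contains all true keys, and in particular it lies outside $\mathcal B$.

No letter containing a true key lies in $\mathcal B$. By (iii), a false letter of this kind stays below $10\nu'/\delta$ while $D\le3\nu'/\delta^2$. By (ii), the true letter exceeds this threshold once $D\ge2\nu'/\delta^2$. Step 3 cannot occur before that stake is reached, so every listener reads $J$ correctly and in time. Step 3 does occur before the stake exceeds $\nu'/\delta^3$, which bounds the regret of the procedure.

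Lemma 8 also covers the first transition. A waiting listener is independent of the other players and pulls each arm with probability in $[1/(2K),1/M]$. The left side of (4) is then at least $D_t/(2K^3)$, so she switches once $D(I)>4K^3\nu$. The rest of that proof is unchanged.

### C.3 Proof of Theorem 2

With $\rho=2$ and random rows, Proposition 11 and Appendix C.2 give regret $\mathbf{poly}(K)\sqrt T\log T$. It remains to fix the rows.

A Bernoulli instance is a distribution over binary tables that specify each player's solo and collision rewards on each arm in each round. There are at most $2^{2KMT}$ tables.

For a table $r$ and an index $j$, let $F_j(r)\in[0,MT]$ be the expected total reward given $J=j$ and the rows. In this definition, count a run as zero if some listener reads a wrong index. Then $F_j(r)$ depends only on row $j$ and is at most the true expected reward. On an instance, with random rows, this convention loses at most one in expectation.

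By Hoeffding's inequality, $N^{-1}\sum_jF_j(r)$ falls more than one below its mean with probability at most $\exp(-2N/(MT)^2)$. A union bound gives one choice of rows for which this happens for no table. With these rows, the regret bound holds on every instance, up to an additive constant. ∎

### C.4 Proof of Theorem 3

With announced collisions, we replace transitions by scheduled windows in which player $p$ waits on arm $p$. After every $\lceil\sqrt T\rceil$ ordinary rounds, player 1 runs her tests. A window follows, with one round for each pair of a listener and a message. She sends $s$ by colliding with each listener $p$ in the round assigned to $(p,s)$. Everyone changes phase at the end of the window.

The learners ignore the windows, which cost $O(K^3\sqrt T)$ in total. Transitions are now empty, and the closeness argument, Lemma 10 and Proposition 11 apply as before. On $\mathcal E$, the only collisions are the $M-1$ used for each message.

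At the start, player 1 writes $J-1$ with $20$ digits in base $\lceil\sqrt T\rceil$. She sends each digit to each listener through the timing of one collision in a window of that length. This uses $20(M-1)$ collisions and costs $O(K^2\sqrt T)$.

Fix the rows as in Appendix C.3. Apply the same union bound, with accuracy $1/(2T)$, to the probability of exceeding the collision bound. ∎

## Appendix D. Proof of the Lower Bound

Throughout, rewards are Bernoulli, $c_t=0$, and collisions are announced.

### D.1 A Random Path Between Two Instances

Let $\mu^0,\mu^1\in[1/4,3/4]^K$ differ only on one *moving* arm, where they differ by $\Delta$. Fix a $C^1$ function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0\le\psi'\le2$.

For a block of $n$ rounds, put $L=\lceil\log_2n\rceil+1$. Draw $\vartheta$ uniformly from $[-2,3]$. Independently draw $\xi_I$ uniformly from $[-1,1]$ for each dyadic interval $I\subseteq[1,2^{L-1}]$. The *path prior* is
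$$\mu_s=\mu^0+(\mu^1-\mu^0)\,\psi(\vartheta+B_s),\qquad B_s=\frac1L\sum_{I\ni s}\xi_I .$$
Since $|B_s|\le1$, each of the constant instances $\mu^0$ and $\mu^1$ has probability at least $1/5$.

**Lemma 13.** Consider one deterministic player playing alone, a round $t\le n$ and an arm $i$. Let $f$ be her probability of pulling $i$ in round $t$, given the means. Let $f^0,f^1$ be its values on the two constant instances, and let $N_{\rm mov}$ count her pulls of the moving arm. For every integer $k\ge1$, under the path prior,
$$|f^1-f^0|\le160\Delta\sqrt{k\log n}\;\mathbb E[f(1-f)]+3L^2\Pr(N_{\rm mov}>k)+40/n .$$

*Proof.* Let $F=\mathbf 1\{A_t=i\}$, and let $y_s$ be the mean of the moving arm. Differentiating the likelihood gives
$$\frac{d}{d\vartheta}\mathbb E[F\mid\vartheta]=\mathbb E\Big[F\sum_{s<t}\zeta_s\,\Big|\,\vartheta\Big],\qquad \zeta_s=\mathbf 1\{A_s\text{ is moving}\}\,\frac{\partial y_s}{\partial\vartheta}\,\frac{Y_s-y_s}{y_s(1-y_s)} .$$
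Here $|\zeta_s|\le8\Delta$. Let $\tau$ be the minimum of $t$ and the round of her $(k+1)$-st pull of the moving arm. We split the sum at $\tau$.

Given $(\vartheta,\xi)$, the sum $\Sigma=\sum_{s<\tau}\zeta_s$ is a stopped martingale with at most $k$ nonzero increments. It has mean zero, satisfies $|\Sigma|\le4n$, and exceeds $16\Delta\sqrt{k\log n}$ in absolute value with probability at most $2/n^2$. Under this conditioning,
$$|\mathbb E[F\Sigma]|=|\mathbb E[(F-f)\Sigma]|\le32\Delta\sqrt{k\log n}\,f(1-f)+8/n .$$

For the remaining terms, fix a history $h$ of observations before a round $r<t$ that determines $\tau=r$. Let $f_h\in[0,1]$ be the probability that $F=1$, given $h$ and the means. Then
$$\mathbb E\Big[F\sum_{r\le s<t}\zeta_s\,\Big|\,h,\vartheta,\xi\Big]=\sum_{s\ge r}\frac{\partial f_h}{\partial B_s}=L\sum_I\frac{\partial f_h}{\partial\xi_I},$$
where $I$ ranges over a partition of $[r,2^{L-1}]$ into at most $L$ dyadic intervals.

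The probability of $h$ does not depend on these $\xi_I$. Averaging $\partial f_h/\partial\xi_I$ over $\xi_I$ gives at most $1/2$ in absolute value. Summing over $h$, the terms from $\tau$ onward contribute at most $\frac12L^2\Pr(\tau<t\mid\vartheta)$.

Integrating both bounds over $\vartheta\in[-2,3]$ proves the lemma. ∎

### D.2 Forcing One Collision

A *stage* is a block of $n$ rounds in which one fixed set is optimal in every round. Let $\mathrm{reg}_t\ge0$ be the optimal mean reward in round $t$ minus the total mean reward of the pulls made. Let $\mathrm{Reg}$ be its sum over the stage.

**Proposition 14.** Let $n$ be large in terms of $M$, and suppose $\lambda\ge\log^3n$ and $\lambda^{13}\le\sqrt n/4$. There is a prior over stages, with all means within $\lambda^{13}/\sqrt n$ of $1/2$, under which every deterministic strategy satisfies
$$\frac{\mathbb E\,\mathrm{Reg}}{\lambda\sqrt n}+\lambda^{12}\Pr(\text{a collision occurs})\ge1 .$$

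*Proof.* Put $(\Delta_1,\Delta_2,\Delta_3)=(\lambda^9,\lambda^{11},\lambda^{13})/\sqrt n$. We describe means by their offsets from $1/2$. Three arms are special. Of the others, $M-2$ have offset $\Delta_2$ and the rest have offset $-\Delta_3$.

For each ordering $(i,j,l)$ of the special arms, consider the offsets
$$(\Delta_2,0,0)\ \to\ (\Delta_2,0,-\Delta_1)\ \to\ (\Delta_2,0,-\Delta_3)\ \to\ (\Delta_2,\Delta_2,-\Delta_3).$$
Each arrow is a *leg*. The first vertex is shared with the ordering $(i,l,j)$ and the last with $(j,i,l)$, so the 18 legs form a cycle. On the three legs above, call arm $i$ and the $M-2$ high arms *top*. The top arms together with $j$ are optimal throughout. Our prior picks a uniform leg and then uses its path prior.

*Isolating the players.* Run each player on her own independent solo rewards, never reporting a collision to her. Charge the resulting joint pulls $e_t=\min\{\mathrm{reg}_t,\Delta_3\}$, so that a shared arm costs $\Delta_3$. Given the means, these players are independent. They can be coupled with the real players until the first collision.

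If the proposition fails, we therefore have
$$\mathbb E\sum_te_t\le\mathbb E\,\mathrm{Reg}+n\Delta_3\Pr(\text{a collision occurs})<\lambda\sqrt n .$$
Choose a round $t$ with $\mathbb Ee_t\le\lambda/\sqrt n$. On every leg,
$$\mathbb Ee_t\le18\lambda/\sqrt n\qquad\text{and}\qquad\mathbb E\sum_se_s\le18\lambda\sqrt n .$$

*Probabilities barely change along a leg.* Fix a player and a top arm, and let $f$ be as in Lemma 13. Unless exactly one player pulls this arm, $e_t\ge\Delta_2$ on the first two types of leg and $e_t\ge\Delta_3$ on the third. By independence, this happens with probability at least $\min\{f,1-f\}\ge f(1-f)$.

On the second type of leg, each round in which the moving arm is pulled costs at least $\Delta_1$, so $\mathbb EN_{\rm mov}\le18n\lambda^{-8}$. We apply Lemma 13 with the following choices of $k$ and upper bounds.

| Leg | $\Delta$ | $k$ | $\mathbb E[f(1-f)]$ | $\Pr(N_{\rm mov}>k)$ |
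|---|---|---|---|---|
| First | $\Delta_1$ | $n$ | $18\lambda^{-10}$ | $0$ |
| Second | $\Delta_3$ | $\lceil n\lambda^{-7}\rceil$ | $18\lambda^{-10}$ | $18/\lambda$ |
| Third | $\Delta_2$ | $n$ | $18\lambda^{-12}$ | $0$ |

In each case,
$$|f^1-f^0|=O\big(\sqrt{\log n/\lambda}+\log^2n/\lambda+1/n\big)=o(1).$$

*Too many owners.* At each vertex, $\mathbb Ee_t\le90\lambda/\sqrt n$. So each top arm is pulled by exactly one player with probability $1-o(1)$, and every player has $\min\{f,1-f\}=o(1)$. Hence some player, the arm's *owner*, pulls it with probability $1-o(1)$.

By the previous step, ownership is preserved along every leg on which the arm is top. For each special or high arm, these legs form a connected set, so the arm has a single owner. Any two of these $M+1$ arms are top at a common vertex, so their owners are distinct. There are only $M$ players, a contradiction. ∎

### D.3 Proof of Theorem 4

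Let $R$ be the worst-case regret of the strategy. Set
$$n=\lfloor T/(b+1)\rfloor,\qquad \lambda_1=\max\{2R/\sqrt n,\ \log^3T\},\qquad \lambda_{s+1}=\lambda_s^{28}.$$
Suppose that $\lambda_{b+1}^{13}\le\sqrt n/4$. Play $b+1$ independent stages from Proposition 14, with parameters $\lambda_1,\dots,\lambda_{b+1}$. Give all arms mean $1/2$ in any remaining rounds.

The law of $\mathrm{Reg}_s$, the regret of stage $s$, is unchanged if all later means are replaced by $1/2$. On that modified instance, compare the players with the optimal set of stage $s$. This gives
$$\mathbb E\,\mathrm{Reg}_s\le R+2M\sqrt n\sum_{r<s}\lambda_r^{13}.$$
Thus $\mathbb E\,\mathrm{Reg}_s/(\lambda_s\sqrt n)$ is at most $1/2$ for $s=1$, and at most $\lambda_{s-1}^{-14}$ for $s\ge2$ and large $T$.

Let $p_s$ be the probability that each of the first $s$ stages contains a collision, with $p_0=1$. Condition on the players' random seeds and on everything before stage $s$. Their strategies in that stage are then deterministic, so Proposition 14 applies. Since $\mathrm{Reg}_s\ge0$, averaging gives
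$$p_{s-1}\le\frac{\mathbb E\,\mathrm{Reg}_s}{\lambda_s\sqrt n}+\lambda_s^{12}p_s .$$
By induction, the first term is at most $p_{s-1}/2$, and $p_s\ge\frac12p_{s-1}\lambda_s^{-12}\ge\lambda_s^{-13}$.

Hence $p_{b+1}>1/T$. Some instance then produces more than $b$ collisions with probability above $1/T$, contrary to the hypothesis.

It follows that $\lambda_1^{13\cdot28^b}>\sqrt n/4\ge T^{13/27}$, that is, $\lambda_1>T^{28^{-b}/27}$. For $b\le\frac14\log\log T$ we have $28^{-b}\log T\ge(\log T)^{1/6}$. So $\lambda_1$ exceeds $\log^3T$ and must equal $2R/\sqrt n$. For large $T$ we conclude that
$$R>\tfrac12\sqrt n\;T^{28^{-b}/27}\ge T^{\frac12+28^{-(b+1)}}.\qquad∎$$
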